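# Limit Shapes of Optimal Allocations in the Coins Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coins problem of Madani, Lizotte and Greiner, a learner spends $b$ flips on $n$ coins and then keeps one coin. An *allocation* fixes in advance how often each coin is flipped. Even for interchangeable coins, the best allocation need not be the equal one. We ask what its histogram of flip counts looks like when there are many coins. We assume unit costs and a common prior $B(\alpha,\beta)$ with positive integer parameters, and let $n\to\infty$ with $n^{1/\beta}\ll b/n\ll n^{3/(\beta-1)}$ (the upper limit is $n^4$ if $\beta=1$). The counts then spread over a width of order $(nb)^{1/(2\beta+1)}$, and the rescaled histogram converges to a density that depends only on $\beta$. For $\beta=1,2,3$ this density is proportional to $(L^2-x^2)_+^\beta$. For every $\beta\ge4$ it consists of *infinitely many bumps* separated by zeros. Larger budgets change the shape. For $\beta=1$ and $b\gg n^5$ it is a semicircle. For $\beta\ge3$ and $n^{3/(\beta-1)}\ll b/n\ll n^3$ it is a parabola whose half-width, $\frac12(b/n)^{1/3}$, does not depend on the prior.

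## 1 Introduction

Many studies must commit their whole testing budget before any result is in. A laboratory that screens thousands of compounds in one run, for example, has to decide beforehand how many assays each compound receives. If nothing distinguishes the candidates, the natural plan treats them all alike. Is that the best plan? If not, what does the best plan look like?

Madani, Lizotte and Greiner [MLG04] model such choices by coins with unknown head probabilities. They single out the *allocational* strategies, which fix the flip counts in advance. They show that these can be evaluated efficiently, and they give a closed form for the regret of the equal allocation (Round-Robin) under uniform priors. They do not ask which allocation is best. Later numerical work found that it can be uneven [MRDH20].

The cause is that a coin's posterior mean lies on a grid determined by its number of flips. Coins with equal counts share a grid, and often tie. Varying the counts moves the grids apart, but loses precision, because flips have diminishing returns. We show that the counts therefore behave like interacting particles in a quadratic well, and we find the shape of the resulting cloud.

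Our contributions, all for unit costs and identical Beta priors with integer parameters, are:

**1.** An expansion of the regret of an allocation that remains valid as the number of coins grows.

**2.** The limit shape of optimal allocations, with its exact width, for every such prior in an explicit window of budgets.

**3.** A dichotomy for this shape: one polynomial bump if $\beta\le3$, and infinitely many bumps if $\beta\ge4$.

**4.** The shapes that take over above the window, for $\beta=1$ and for $\beta\ge3$.

Section 2 defines the problem and states the theorems. Section 3 expands the regret, and Section 4 derives the shapes. Section 5 discusses related work.

## 2 The Allocation Problem

We are given:

• $n$ independent coins. Each head probability $\Theta_i$ has the prior $B(\alpha,\beta)$, with density $\lambda\theta^{\alpha-1}(1-\theta)^{\beta-1}$. Here $\alpha,\beta$ are fixed positive integers and $\lambda$ is the normalizing constant.

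• A budget of $b$ flips, each of unit cost.

### 2.1 Allocations and Profiles

An allocation $a=(a_1,\dots,a_n)$ flips coin $i$ exactly $a_i$ times, and then picks the coin with the highest posterior mean $\mu_{max}$. Its regret is
$$R(a)=E(\max_i\Theta_i)-E(\mu_{max}).$$
By Jensen's inequality, extra flips never increase $R$. An allocation is *optimal* if it minimizes $R$ subject to $\sum_i a_i=b$. We write
$$m_i=a_i+\alpha+\beta,\qquad M=b/n+\alpha+\beta,\qquad d_i=m_i-M=a_i-b/n,\qquad \ell=n^{1/\beta}.$$
The *profile of $a$ at scale $V$* is the probability measure $\frac1n\sum_i\delta_{d_i/V}$.

All limits are taken as $n\to\infty$ with $M\gg\ell$, where $x\gg y$ means $x/y\to\infty$. Implied constants may depend on $\alpha$ and $\beta$. Convergence of profiles is weak convergence, and it holds for every choice of optimal allocations.

### 2.2 Limit Shapes

Let $r=\beta-1$. For a probability measure $\rho$ on $\mathbb R$, put $\hat\rho(\xi)=\int e^{2\pi ix\xi}d\rho$ and
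$$\Phi_\beta(\rho)=\int x^2\,d\rho+\int(2\pi\xi)^{2r}|\hat\rho(\xi)|^2\,d\xi .$$
When this is finite, $\rho$ has a density in the Sobolev space $H^r$, and the second term equals $\int(\rho^{(r)})^2$. The functional has tight sublevel sets, is lower semicontinuous by Fatou's lemma, and is strictly convex. It therefore has a unique minimizer $\rho_\beta$, which is even.

**Theorem 1** *Assume $n^{1/\beta}\ll M\ll n^4$ if $\beta=1$, and $n^{1/\beta}\ll M\ll n^{3/(\beta-1)}$ if $\beta\ge2$. Let*
$$W=\left(\frac{\lambda^2\,\zeta(2\beta+1)}{\beta\,(2\pi)^{2\beta}}\;n^2M\right)^{1/(2\beta+1)},$$
*where $\zeta$ is the Riemann zeta function. Then the profile of an optimal allocation at scale $W$ converges to $\rho_\beta$.*

**Theorem 2**
**1.** *If $\beta\le3$, then $\rho_\beta(x)=(L^2-x^2)_+^\beta/(2\beta)!$, where $(2L)^{2\beta+1}=(2\beta)!\,(2\beta+1)!/\beta!^2$.*
**2.** *If $\beta\ge4$, then $\rho_\beta$ is continuous and $\{\rho_\beta>0\}$ is a union of infinitely many disjoint bounded open intervals. On each of them $\rho_\beta$ is a polynomial of degree $2\beta$.*

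The next theorem shows that, for $\beta\ne2$, the upper limit on $M$ in Theorem 1 cannot be raised.

**Theorem 3**
**1.** *If $\beta\ge3$ and $n^{3/(\beta-1)}\ll M\ll n^3$, the profile of an optimal allocation at scale $\frac12M^{1/3}$ converges to the density $\frac34(1-x^2)_+$.*
**2.** *If $\beta=1$ and $M\gg n^4$, the profile of an optimal allocation at scale $(\alpha^3n^4M/180)^{1/4}$ converges to the density $\frac2\pi\sqrt{(1-x^2)_+}$.*

**Example 1: Uniform priors.** For $n^2\ll b\ll n^5$, the optimal counts fill out a parabola centered at $b/n$, with half-width $\big(3\zeta(3)\,nb/8\pi^2\big)^{1/3}\approx0.357\,(nb)^{1/3}$. For $b\gg n^5$ they fill out a semicircle of radius $(n^3b/180)^{1/4}$. ∎

**Example 2: Skewed priors.** The experiments of [MLG04] also use the priors $B(10,1)$ and $B(1,10)$. In the window of Theorem 1, the first gives a parabola. The second gives infinitely many bumps. ∎

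## 3 Problem Structure

It is convenient to work with tail probabilities. The variable $1-\Theta_i$ has density $p(y)=\lambda y^{\beta-1}(1-y)^{\alpha-1}$ and survival function $S(y)$. After $t$ tails in $a_i$ flips, its posterior mean is $(t+\beta)/m_i$. Let $G_{m_i}(y)$ be the probability that this posterior mean exceeds $y$. Then
$$R(a)=\int_0^1\Big(\prod_iG_{m_i}(y)-S(y)^n\Big)dy.\tag{1}$$

Let $\psi_k(t)=B_k(\{t\})/k!$ be the periodic Bernoulli functions. Thus $\psi_1(t)=\{t\}-\frac12$, $\psi_{k+1}'=\psi_k$, $\psi_2(0)=\frac1{12}$ and $\psi_1^2=2\psi_2+\frac1{12}$.

### 3.1 One Coin

**Lemma 4** *There are polynomials $g_1=\frac\beta2p+O(y^\beta)$ and $g_2,g_3,g_4=O(y^{(\beta-2)_+})$ such that, for large $m$, $u=1/m$ and $0\le y<1$,*
$$G_m-S=u\big(g_1+p\,\psi_1(my)\big)+u^2\big(g_2+g_3\psi_1(my)+g_4\psi_2(my)\big)+O\big(u^3(y+u)^{(\beta-3)_+}\big).$$

*Proof.* Realize $1-\Theta$ as the $\beta$-th smallest of $N=\alpha+\beta-1$ uniform points. Realize the flips as $m-\alpha-\beta$ further uniform points, where a tail is a point below $1-\Theta$. Then $t+\beta$ is the rank of $1-\Theta$ among all $m-1$ points.

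This rank is at most $\lfloor my\rfloor$ exactly when at least $\beta$ of the first $N$ points are among the $\lfloor my\rfloor$ smallest. Hence $1-G_m(y)=P(y-u\{my\},u)$, where
$$P(s,u)=\sum_{j=\beta}^N\binom Nj\frac{\prod_{l=0}^{j-1}(s-lu)\;\prod_{l=1}^{N-j}(1-s-lu)}{\prod_{l=1}^N(1-lu)} .$$
We have $P(s,0)=1-S(s)$. Also, $P$ equals $\frac\lambda\beta\prod_{l<\beta}(s-lu)$ plus terms of total degree above $\beta$ in $(s,u)$.

Treat $\theta=\{my\}$ as a parameter in $[0,1]$, and expand $P(y-u\theta,u)$ in $u$. Its $k$-th derivative in $u$ is $O((y+u)^{(\beta-k)_+})$. The coefficient of $u^k$ is a polynomial in $y$ and $\theta$, of degree at most $k$ in $\theta$. The coefficient of $u$ is $-p(y)\big(\theta+\frac{\beta-1}2\big)$ plus a polynomial in $y$ that is $O(y^\beta)$. Now substitute $\theta=\frac12+\psi_1(my)$. ∎

Say that a function $h$ on $[0,1]$ has *order $k$* if, for some $c>0$,
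$$|h^{(l)}(y)|=O\big(\ell^{\,l-k}e^{-c(\ell y)^\beta}\big),\qquad l=0,1,2.$$
We have $S(y)\le1-cy^\beta$ and $np(y)=O(\ell\,(\ell y)^{\beta-1})$. So if $g$ is a fixed polynomial that is $O(y^k)$, then $S^{n-1}g$ and $S^{n-2}g$ have order $k$. For $h$ of order $k$ and integers $m,j\ge1$, integration by parts gives
$$\int_0^1h\,\psi_j(my)\,dy=O\Big(\frac{\ell^{-k}}m\Big),\qquad \int_0^1h\,\psi_1(my)\,dy=\frac{h(1)-h(0)}{12m}+O\Big(\frac{\ell^{1-k}}{m^2}\Big).\tag{2}$$

### 3.2 Two Coins

Put $w=p^2S^{n-2}$, which has order $2\beta-2$. For integers $d$ define
$$K(d)=\int_0^1w(y)\,\psi_2(d\cdot y)\,dy .$$
Note that $K(0)=\frac1{12}\int w=\Theta(\ell/n^2)$. The next lemma shows that two coins interact, up to a small error, only through the difference of their counts.

**Lemma 5** *For integers $m,m'\ge M/4$ with $d=m'-m$,*
$$\int_0^1w\,\psi_1(my)\psi_1(m'y)\,dy=K(d)+O\Big(\frac{\ell^2}{n^2M}+\frac{\ell}{n^2}\min\Big\{1,\frac{d^2}{M^2}\Big\}\Big).$$

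*Proof.* We may assume $d\ge0$. If $d\ge M$, both sides are $O(\ell/n^2)$. If $d=0$, use $\psi_1^2=2\psi_2+\frac1{12}$ and (2). So let $1\le d<M$.

Squaring $\psi_1(t)-\psi_1(s)-\psi_1(t-s)=\pm\frac12$ gives
$$\psi_1(s)\psi_1(t)=\psi_2(t-s)+\psi_2(s)+\psi_2(t)+\psi_1(t-s)\big(\psi_1(s)-\psi_1(t)\big).$$
Take $s=my$ and $t=m'y$, and integrate against $w$. The first term gives $K(d)$. The next two give $O(\ell^2/(n^2M))$, by (2).

For the last term, let $h(y)=w(y)\psi_1(d\cdot y)$. This function is smooth on each interval $I=(j/d,(j+1)/d)$, and
$$\int_Ih\,\psi_1(my)\,dy=\Big[\frac{h\,\psi_2(my)}m-\frac{h'\psi_3(my)}{m^2}\Big]_I+\frac1{m^2}\int_Ih''\psi_3(my)\,dy .$$
The same holds for $m'$. At the endpoints of $I$ we have $\psi_2(my)=\psi_2(m'y)$, so the leading boundary terms cancel up to the factor $1/m-1/m'=O(d/M^2)$.

Summed over all endpoints, $|h|$ is $O(\ell^{2-2\beta}(1+d/\ell))$, and $|h'|$ obeys the same bound multiplied by $\ell+d$. Moreover $\sum_I\int_I|h''|=O(\ell^{2-2\beta}(\ell+d))$. The last term is therefore $O\big(\ell(\ell+d)^2/(n^2M^2)\big)$, which is within the stated error. ∎

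### 3.3 Regret as an Energy

The following expansion does not require $a$ to respect the budget. Write $D=\sum_id_i$.

**Proposition 6** *There is a number $R_0=R_0(n,b)\sim\beta/(2M)$ such that, uniformly over all $a$ with $\min_im_i\ge M/4$,*
$$M^2\big(R(a)-R_0\big)=\frac{\beta+o(1)}{2n}\sum_i\frac{d_i^2}{m_i}-\frac{\beta+o(1)}{2n}D+\sum_{i<j}\frac{M^2}{m_im_j}K(m_i-m_j)+O\Big(\frac{\ell^2}M\Big).$$

*Proof.* Let $u_i=1/m_i$, $\varepsilon_i=G_{m_i}-S$ and $z=y+1/\ell$. By Lemma 4,
$$\varepsilon_i=u_i\big(g_1+p\,\psi_1(m_iy)\big)+O(z^{\beta-2}/M^2),\qquad|\varepsilon_i|\le\varepsilon:=Cz^{\beta-1}/M .$$
Expand the product in (1) in powers of the $\varepsilon_i$.

*Degree three and higher.* These terms total at most $n^3\varepsilon^3(S+\varepsilon)^{n-3}$. Since $n\varepsilon=C\frac\ell M(1+\ell y)^{\beta-1}$, we have $(S+\varepsilon)^{n-3}=O(e^{-c(\ell y)^\beta})$. Their integral is thus $O(\ell^2/M^3)$.

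*Degree one.* Lemma 4 and (2) give
$$\int S^{n-1}\varepsilon_i=Au_i+A'u_i^2+O\big(\ell^2/(nM^3)\big).$$
Here $A=\int S^{n-1}g_1\sim\beta/(2n)$, because $\int S^{n-1}p=1/n$. The second coefficient is $A'=\int S^{n-1}g_2-p(0)/12=O(\ell/n)$.

*Degree two.* With $A''=\int S^{n-2}g_1^2=O(\ell/n^2)$, estimate (2) gives
$$\int S^{n-2}\varepsilon_i\varepsilon_j=u_iu_j\Big(A''+\int w\,\psi_1(m_iy)\psi_1(m_jy)\Big)+O\big(\ell^2/(n^2M^3)\big).$$
We apply Lemma 5 to the remaining integral. Let $Q=M^{-2}\sum_id_i^2/m_i$. For all $m_i>0$,
$$\min\{d_i^2,M^2\}\le2Md_i^2/m_i.\tag{3}$$
So the errors from Lemma 5 sum to $O\big(\ell^2/M^3+\ell Q/(nM)\big)$.

*Collecting terms.* Put $Q'=Q+|D|/M^2$. Using $u_i\le4/M$,
$$\sum_iu_i=\frac nM+Q-\frac D{M^2},\qquad\sum_iu_i^2=\frac n{M^2}+O\Big(\frac{Q'}M\Big),\qquad\Big(\sum_iu_i\Big)^2=\frac{n^2}{M^2}+O\Big(\frac{nQ'}M\Big).$$
Set $R_0=nA/M+\big(nA'+\binom n2A''\big)/M^2$. All errors involving $Q$ or $Q'$ are $O(\ell/M)\cdot AQ'$, and they are absorbed by the two $o(1)$ terms. ∎

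### 3.4 The Interaction in Fourier Space

The kernel $K$ need not be nonnegative, but it is positive definite. Indeed, $\psi_2(t)=\sum_{k\ge1}\cos(2\pi kt)/(2\pi^2k^2)$ gives
$$K(d)=\int_{\mathbb R}\Omega(\xi)e^{2\pi id\xi}\,d\xi,\qquad\Omega(\xi)=\frac1{4\pi^2}\sum_{k\ge\max(1,|\xi|)}\frac{w(|\xi|/k)}{k^3}\ge0 .$$
Write $\|Z\|^2=\int\Omega|Z|^2$ and $Z_a(\xi)=\sum_je^{2\pi im_j\xi}$.

**Corollary 7** *Proposition 6 remains true if the sum over pairs is replaced by $(\frac12+o(1))\|Z_a\|^2$ and $R_0$ by $R_1=R_0-nK(0)/(2M^2)$.*

*Proof.* The sum over pairs equals $\frac12\|\tilde Z\|^2-\frac12K(0)M^2\sum_iu_i^2$, where $\tilde Z=\sum_j(M/m_j)e^{2\pi im_j\xi}$. By the estimate for $\sum_i u_i^2$ above, the subtracted term is $\frac12nK(0)$ up to an error that is absorbed as before. Next,
$$\|\tilde Z-Z_a\|^2\le K(0)\Big(\sum_j\frac{|d_j|}{m_j}\Big)^2=O\Big(\frac\ell M\Big)\cdot\frac1n\sum_j\frac{d_j^2}{m_j}.$$
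Finally, apply $\big|\|\tilde Z\|^2-\|Z_a\|^2\big|\le\eta\|Z_a\|^2+(1+1/\eta)\|\tilde Z-Z_a\|^2$ with $\eta=\sqrt{\ell/M}$. ∎

**Lemma 8**
**1.** *For $\xi\ne0$, $4\pi^2\Omega(\xi)\le\lambda^2\zeta(2\beta+1)|\xi|^{2\beta-2}$. The ratio of the two sides tends to 1 when $\ell\xi\to0$.*
**2.** *$\xi^2\Omega(\xi)=O(n^{-2})$ uniformly in $\xi$, and $4\pi^2n^2\xi^2\Omega(\xi)\to\beta$ uniformly on $|\xi|\ge\frac12$.*

*Proof.* We have $w(y)\le\lambda^2y^{2\beta-2}$, with ratio tending to 1 as $\ell y\to0$. This gives part 1.

For part 2, let $v=\ell|\xi|$ and $h_n(s)=s^{-3}\ell^{2\beta-2}w(1/(\ell s))$, with $h_n(s)=0$ for $s<1/\ell$. Then
$$4\pi^2n^2\xi^2\Omega(\xi)=\frac1v\sum_{k\ge1}h_n(k/v).$$
The functions $h_n$ are bounded by $Cs^{-2\beta-1}e^{-cs^{-\beta}}$, and the Riemann sums of this bound are bounded uniformly in $v$. Also, $h_n$ converges locally uniformly to $\lambda^2s^{-2\beta-1}e^{-\lambda s^{-\beta}/\beta}$, whose integral is $\beta$. On $|\xi|\ge\frac12$ the mesh $1/v$ tends to zero uniformly. ∎

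## 4 Deriving the Shapes

Fix a scale $V$ with $\ell\ll V\ll M$, and define the normalized regret
$$X(a)=\frac{2M^3}{\beta V^2}\big(R(a)-R_1\big).$$
We bound $X$ below for every allocation and above for a specific one, and then match the two bounds.

### 4.1 A Lower Bound

Let $\sum_ia_i=b$ and $I=\{i:m_i<M/4\}$. Form $a'$ by raising $m_i$ to $\lceil M/4\rceil$ for each $i\in I$. Then $R(a)\ge R(a')$.

Each raised coin adds at most $\lceil M/4\rceil$ to $D$, and contributes $(\frac94+o(1))M$ to $\sum_id_i^2/m_i$. Applying Corollary 7 to $a'$ therefore gives
$$X(a)\ge(1-o(1))\left[\frac1n\sum_{i\notin I}\frac M{m_i}\frac{d_i^2}{V^2}+\frac{|I|}n\frac{M^2}{V^2}+\frac M{\beta V^2}\|Z_{a'}\|^2\right]-o(1).\tag{4}$$

Suppose that $X(a)$ is bounded above. Then $|I|=o(n)$, and by (3) the profiles at scale $V$ are tight. Pass to any subsequence on which they converge, say to $\rho$. The profiles of $a'$ have the same limit. Since $|Z_{a'}|$ has period 1,
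$$|Z_{a'}(j+\xi/V)|/n\to|\hat\rho(\xi)|\qquad\text{for all }j\in\mathbb Z,\ \xi\in\mathbb R.\tag{5}$$
Since $V\ll M$, the first term in the bracket of (4) has limit inferior at least $\int x^2d\rho$.

### 4.2 An Upper Bound

Let $\rho$ be a smooth, even, compactly supported probability density. By truncation and mollification, such densities bring $\Phi_\beta$ arbitrarily close to its minimum. Below, constants may depend on $\rho$.

Let $x_1<\dots<x_n$ be the quantiles of $\rho$ at the levels $(i-\frac12)/n$, chosen symmetrically. Take $m_i$ to be an integer nearest to $M+\tau+Vx_i$. We choose $\tau\in[-1,1]$, and break ties, so that $\sum_im_i=nM$. This allocation uses exactly $b$ flips, and Corollary 7 gives
$$X(a)=\int x^2\rho+(1+o(1))\frac M{\beta V^2}\|Z_a\|^2+o(1).\tag{6}$$

We compare the counts with the continuous measure $\sigma$ of density $\frac nV\rho\big(\frac{t-M-\tau}V\big)$. Let $\Delta(t)=\#\{i:m_i\le t\}-\sigma(-\infty,t]$. For $j\le t<j+1$, the count equals $\sigma(-\infty,j+\frac12]+O(1)$. Hence
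$$\Delta(t)=\Delta_0(t)+O(1+n/V^2),\qquad\Delta_0(t)=-\frac nV\,\rho\Big(\frac{t-M-\tau}V\Big)\psi_1(t).\tag{7}$$
Both $\Delta$ and $\Delta_0$ vanish outside an interval of length $O(V)$. Since $|Z_a-\hat\sigma|=2\pi|\xi\hat\Delta|$, Lemma 8(2) and Plancherel's theorem give
$$\|Z_a-\hat\sigma\|^2=\int4\pi^2\xi^2\Omega\,|\hat\Delta|^2=O\Big(\frac1{n^2}\int\Delta^2\Big)=O\Big(\frac1V+\frac V{n^2}\Big).\tag{8}$$

### 4.3 Proof of Theorem 1

Take $V=W$. Since $W^{2\beta+1}=\Theta(\ell^{2\beta}M)$, we have $\ell\ll W\ll M$. By Lemma 8(1) and the definition of $W$,
$$\frac{Mn^2}{\beta W^3}\,\Omega(\xi/W)\le(2\pi\xi)^{2r},\tag{9}$$
and for each $\xi\ne0$ the left side converges to the right side.

Consider the allocation of Section 4.2. By (9), $\frac M{\beta W^2}\|\hat\sigma\|^2\le\int(\rho^{(r)})^2$. By (8),
$$\frac M{W^2}\|Z_a-\hat\sigma\|^2=O\Big(\frac{W^{2\beta-2}}{n^2}+\frac{W^{2\beta}}{n^4}\Big).$$
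The first term vanishes in the limit when $M^{\beta-1}\ll n^3$, and the second when $M\ll n^{2+2/\beta}$. The hypothesis of the theorem implies both conditions. So (6) gives $\limsup X\le\Phi_\beta(\rho)$, and optimal allocations satisfy $\limsup X\le\min\Phi_\beta$.

Now let $\rho$ be any subsequential limit of optimal profiles. Substitute $\xi/W$ for $\xi$ in the integral $\|Z_{a'}\|^2$ in (4). By (5) with $j=0$, the convergence in (9), and Fatou's lemma, $\liminf X\ge\Phi_\beta(\rho)$ along the subsequence. Hence $\rho=\rho_\beta$. ∎

### 4.4 Proof of Theorem 2

**Part 1.** Let $\rho$ be the stated function; the choice of $L$ gives it mass 1. Put $c=L^2/(2\beta-1)$, and consider the distribution
$$\nu=2(-1)^r\rho^{(2r)}+x^2-c .\tag{10}$$
Direct differentiation shows that $\nu=0$ on $(-L,L)$. For $|x|>L$ it equals $x^2-c\ge0$. At $\pm L$ it has no singular part if $\beta\le2$. If $\beta=3$, it has positive atoms there, because $\rho'''$ jumps upward at both points.

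Thus $\nu$ is a nonnegative measure with $\int\rho\,d\nu=0$. For any density $\tilde\rho$ with $\Phi_\beta(\tilde\rho)<\infty$,
$$\Phi_\beta(\tilde\rho)-\Phi_\beta(\rho)=\int\tilde\rho\,d\nu+\int\big(\tilde\rho^{(r)}-\rho^{(r)}\big)^2\ge0 .$$

**Part 2.** Let $r\ge3$ and $\rho=\rho_\beta$. This density is continuous, as it lies in $H^r$. Now define $\nu$ by (10) with $c=\int x^2\rho+2\int(\rho^{(r)})^2$.

For a smooth compactly supported $\chi$, the derivative of $\Phi_\beta\big((\rho+t\chi)/(1+t\int\chi)\big)$ at $t=0$ is $\langle\nu,\chi\rangle$. Positive $t$ is admissible if $\chi\ge0$. Small $t$ of either sign is admissible if $\chi$ is supported in $\{\rho>0\}$. So $\nu$ is a nonnegative measure that vanishes on $\{\rho>0\}$. This has two consequences.

• The derivative $\rho^{(2r-1)}$ has locally bounded variation, so $\rho\in C^{2r-2}$.

• On each component of $\{\rho>0\}$, $\rho$ is a polynomial of degree $2r+2=2\beta$. Each component is bounded, because $\rho$ is integrable.

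Suppose there are only finitely many components, and let $(x_0,L)$ be the rightmost one. By evenness, $\rho$ vanishes outside $[-L,L]$, and either $x_0=-L$ or $x_0\ge0$.

If $x_0=-L$, the polynomial vanishes to order at least $2r-1$ at both $L$ and $-L$. This forces $4r-2\le2r+2$, which is false for $r\ge3$.

If $x_0\ge0$, we first bound $c$. Test $\nu$ against cutoffs that equal 1 near $[-L,L]$ and shrink to this interval. The derivative term drops out, so $\int_{-L}^L(x^2-c)\,dx\ge0$. That is, $c\le L^2/3$.

Write $s=L-x$. Integrating $\nu=0$ from the endpoint $L$, where $\rho$ vanishes to order at least $2r-1$, gives $2(-1)^r\rho=s^{2r-1}q(s)$ on $(x_0,L)$. Here, for some constant $q_0$,
$$q(s)=q_0-\frac{(L^2-c)\,s}{(2r)!}+\frac{2Ls^2}{(2r+1)!}-\frac{2s^3}{(2r+2)!}.$$
The function $\rho$ is nonnegative and $C^1$, so $\rho(x_0)=\rho'(x_0)=0$. Hence $q'(s)=0$ at $s=L-x_0\in(0,L]$. But on that range
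$$(2r)!\,q'(s)\le-(L^2-c)+\frac{4Ls}{2r+1}\le-\frac23L^2+\frac47L^2<0 .$$
This contradiction completes the proof. ∎

### 4.5 Proof of Theorem 3

**Part 1.** Here the energy comes from frequencies near the nonzero integers, which are present because flip counts are whole numbers. Take $V=(M/12)^{1/3}$. Then $n^{1/(\beta-1)}\ll V\ll n$, and the coefficient of $\|Z\|^2$ in (4) and (6) is $12V/\beta$.

For the upper bound, Lemma 8(1) gives $\|\hat\sigma\|^2=O(n^2V^{1-2\beta})=o(1/V)$. We evaluate the integral in (8) more precisely.

• By (7), the part $\Delta-\Delta_0$ has energy $O(V/n^2+V^{-3})=o(1/V)$.

• The Fourier series of $\psi_1$ and the bound $\hat\rho(\xi)=O(\xi^{-2})$ give $\hat\Delta_0=O(n/V^2)$ on $|\xi|\le\frac12$. These frequencies contribute $O(V^{-4})$.

• By Lemma 8(2), the other frequencies contribute at most $\frac{\beta+o(1)}{n^2}\int\Delta_0^2=\frac{\beta+o(1)}{12V}\int\rho^2$.

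So (6) gives $\limsup X\le\Phi_1(\rho)$, and optimal allocations satisfy $\limsup X\le\min\Phi_1$.

For the lower bound, let $\rho$ be a subsequential limit of optimal profiles. Restrict the integral $\|Z_{a'}\|^2$ to the intervals $|\xi-j|<\frac12$ with $j\ne0$. By (5), Lemma 8(2) and Fatou's lemma,
$$\liminf V\|Z_{a'}\|^2\ge\sum_{j\ne0}\frac\beta{4\pi^2j^2}\int|\hat\rho|^2=\frac\beta{12}\int|\hat\rho|^2 .$$
Thus $\liminf X\ge\Phi_1(\rho)$, and $\rho=\rho_1$. This parabola has half-width $L=(3/2)^{1/3}$, and $LV=\frac12M^{1/3}$.

**Part 2.** Now $\ell=n$ and $w=\alpha^2(1-y)^{n\alpha-2}$. For $d\ne0$, two integrations by parts give
$$K(d)=\frac1{d^2}\int_0^1w''(y)\big(\psi_4(d\cdot y)-\psi_4(0)\big)dy,\qquad\psi_4(t)-\psi_4(0)=\frac{\{t\}^2(1-\{t\})^2}{24}.$$
Hence $K\ge0$. Since $\psi_4(0)=-\frac1{720}$, one more integration by parts shows that
$$K(d)\sim\frac{\alpha^3n}{720\,d^2}\qquad\text{for }|d|\gg n.\tag{11}$$
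For fixed $T\ge1$, restricting the integral to $y\le1/(2Tn)$ gives $K(d)\ge c_T/n$ for $0<|d|\le Tn$, with $c_T>0$. The same bound holds for $d=0$.

Take $V=(\alpha^3n^4M/180)^{1/4}$, so that $n\ll V\ll M$. We use Proposition 6 in place of Corollary 7, and $R_0$ in place of $R_1$ in the definition of $X$. Then (4) holds with $\|Z_{a'}\|^2$ replaced by $2\sum M^2K(m_i-m_j)/(m_im_j)$, summed over pairs $i<j$ outside $I$.

Put $x_i=\sqrt{2n}\,d_i/V$. Consider any $k$ coins with $d_i=o(M)$ and pairwise gaps $\gg n$. By (11), their quadratic and pair terms contribute $(1+o(1))\,\mathcal C(x)/(2n^2)$ to $X$, where
$$\mathcal C(x)=\sum_ix_i^2+\sum_{i\ne j}\frac1{(x_i-x_j)^2}=k(k-1)+|\nabla U(x)|^2,\qquad U(x)=\frac{|x|^2}2-\sum_{i<j}\log|x_i-x_j|.$$
The second equality follows by expanding $|\nabla U|^2$, since the terms with three distinct indices cancel.

We use these classical facts about the vector $h^{(k)}$ of ordered zeros of the Hermite polynomial $H_k$ [Sze75, AKD19]:

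• The zeros are symmetric about 0, have modulus at most $\sqrt{2k+1}$, and have gaps at least $\pi/\sqrt{2k+1}$.

• $\nabla U(h^{(k)})=0$.

• The empirical distribution of $h^{(k)}/\sqrt{2k}$ converges to the semicircle law on $[-1,1]$.

For the upper bound, round the numbers $M+Vh^{(n)}_i/\sqrt{2n}$ to neighboring integers with the same sum. Their gaps are at least of order $M^{1/4}\gg n$. So optimal allocations satisfy $X\le\frac12+o(1)$.

Now take an optimal allocation. Discard the coins with $|d_i|>\sqrt{VM}$; by (3) and (4) there are $o(n)$ of them. Each remaining pair with gap at most $Tn$ contributes at least $c_TM/(nV^2)$ to $X$. Since $M/V^2=\Theta(\sqrt M/n^2)\to\infty$, there are $o(n)$ such pairs. This stays true if $T\to\infty$ slowly enough. Discard these pairs as well.

Because $K\ge0$, the $k=n-o(n)$ surviving coins satisfy $\mathcal C(x)\le(1+o(1))n^2$. Hence $|\nabla U(x)|^2=o(n^2)$. The function $U$ is 1-strongly convex on ordered vectors, so after sorting $x$,
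$$|x-h^{(k)}|^2\le|\nabla U(x)|^2=o(n^2).$$
Thus $d_i/V$ and $h_i^{(k)}/\sqrt{2n}$ differ by $o(1)$ in mean square, and the profile converges to the semicircle law. ∎

### 4.6 Summary

| Prior | Flips per coin, $M\sim b/n$ | Order of width | Limit shape |
|---|---|---|---|
| $\beta=1$ | $n\ll M\ll n^4$ | $(nb)^{1/3}$ | parabola |
| $\beta=1$ | $M\gg n^4$ | $(n^3b)^{1/4}$ | semicircle |
| $\beta=2,3$ | $n^{1/\beta}\ll M\ll n^{3/(\beta-1)}$ | $(nb)^{1/(2\beta+1)}$ | $(1-x^2)_+^\beta$ |
| $\beta\ge4$ | $n^{1/\beta}\ll M\ll n^{3/(\beta-1)}$ | $(nb)^{1/(2\beta+1)}$ | infinitely many bumps |
| $\beta\ge3$ | $n^{3/(\beta-1)}\ll M\ll n^3$ | $(b/n)^{1/3}$ | parabola |

Table 1: Optimal allocations as $n\to\infty$

The proofs also measure the gain over Round-Robin. In every row, $V^2/M=o(\ell)$. If $n$ divides $b$, Proposition 6 then shows that the optimal allocation lowers the regret by $(1+o(1))\,n^2K(0)/(2M^2)=\Theta(\ell/M^2)$. The regret itself is about $\beta/(2M)$, so the gain is a second-order effect in these ranges.

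## 5 Related work

The closest work is that of Moreno-Bote, Ramírez-Ruiz, Drugowitsch and Hayden [MRDH20]. They study one-shot allocation among Bernoulli options with Beta priors, mainly to decide how many options to sample. They observe numerically that the best allocation is uneven, and the explanation by ties is theirs. For Gaussian observations, numerical evidence instead favors equal sampling of the options that are sampled [RM21]. We know of no earlier limit theorem for the histogram of an optimal allocation.

Most theory for the coins problem concerns contingent strategies. Guha and Munagala [GM07] approximate the optimal reward within a constant factor. Komiyama, Ariu, Kato and Qin [KAKQ21] find the rate of the optimal Bayesian regret for fixed $n$. Carpentier and Valko [CV15] show how the prior's tail exponent governs simple regret with infinitely many arms. These results concern the value of a strategy, and do not determine the structure of the exact optimum.

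The functional $\Phi_\beta$ is familiar from nonparametric statistics. Its minimizer for $\beta=1$ goes back to Hodges and Lehmann [HL56] and Epanechnikov [Epa69]. The cases $\beta=2,3$ underlie Terrell's maximal smoothing principle [Ter90]. Theorem 2(1) is therefore known, and we included its proof for completeness. Infinitely many contact points occur in optimal control under third-order state constraints [Rob80]. That phenomenon suggested Theorem 2(2), whose proof must exclude a finite number of contacts for this particular problem.

The identity for $\psi_1$ in Lemma 5 is classical in the theory of Dedekind sums [RG72]. The link between Hermite zeros and the energies $U$ and $\mathcal C$ is due to Stieltjes and to Calogero [Cal77]; see [AKD19] for an account. Limit densities of particles with power-law repulsion in a quadratic well are computed in [ADK+19]. In our setting the interaction arises from rounding in the posterior mean, and it changes with $n$.

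## 6 Future Work and Contributions

Table 1 leaves out the boundaries between its rows, the range $M=O(n^{1/\beta})$, and the range where $\beta\ge2$ and $M$ is at least of order $n^3$. We also do not know the positions of the bumps of $\rho_\beta$ for $\beta\ge4$. The functional $\Phi_\beta$ makes sense for non-integer $\beta$, and it would be interesting to locate the point at which its minimizer first breaks into several bumps. Finally, our results are asymptotic, and they do not say how many coins are needed before the shapes become visible.

**Contributions:** We asked what the best allocation looks like for many coins with unit costs and a common Beta prior with integer parameters. We reduced the question to minimizing an explicit energy, and found the limit shape and its exact width in each range of Table 1. In the window of Theorem 1, this shape is a single bump exactly when $\beta\le3$.
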